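\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{A Perceptron Theorem for Feedback Alignment\\ in Deep Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Feedback Alignment (FA) trains leaky ReLU classifiers of any depth outside the kernel regime. Under a geometric condition on the feedback matrices, which we call coherence, FA with the hinge loss makes $O(1/\gamma^2)$ updates on data with linear margin $\gamma$. This is the optimal perceptron rate, and it holds for every width, initialization and step size. For binary networks of constant width, coherence is also necessary. With the cross-entropy loss, the cumulative loss is polylogarithmic in time, we find the exact growth rate of each layer, and every layer above the first aligns with its feedback matrix. Finally, we remove both coherence and linear separability for wide networks with independent Gaussian feedback. If the classes are any disjoint compact sets, the number of hinge updates is bounded independently of the width. This covers the standard parametrization with any constant step size, and the maximal update parametrization with a small first-layer rate.
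\end{abstract}

\section{Introduction}

Backpropagation sends errors through the transposes of the forward weights, which a biological neuron has no known way of reading \citep{Grossberg87}. Feedback Alignment \citep{Lillicrap16} uses fixed random matrices instead. The resulting update is not a gradient step and may increase the loss. Nevertheless it often trains deep nonlinear networks, and the forward weights turn towards the feedback weights while it does so. Explaining these two observations is the main theoretical problem about the algorithm.

Consider a network with $L\ge2$ layers, input $h_0=x\in\R^d$, hidden widths $m_1,\dots,m_{L-1}$ and $m_L$ outputs. Write $\bar h=(h,1)$, so that the last column of each weight matrix is a bias. The forward pass is
\[
z_\ell=W_\ell\bar h_{\ell-1},\qquad h_\ell=\sigma(z_\ell)\quad(\ell<L),\qquad f=z_L,
\]
where $\sigma(s)=\max(s,\alpha s)$ and $0<\alpha<1$. The gate matrix $D_\ell$ is diagonal, with entry $1$ where $z_\ell>0$ and $\alpha$ elsewhere, so $h_\ell=D_\ell z_\ell$. Given a loss $\cL$, feedback matrices $M_\ell\in\R^{m_\ell\times m_{\ell+1}}$ and step sizes $\eta_\ell>0$, the algorithm is
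\begin{equation}\tag{FA}
\delta_L=e=-\nabla_f\cL,\qquad \delta_\ell=D_\ell M_\ell\delta_{\ell+1},\qquad
W_\ell(t+1)=W_\ell(t)+\eta_\ell\,\E_t\big[\delta_\ell\bar h_{\ell-1}^\top\big].
\end{equation}
Here $\E_t$ is the average over the batch used at step $t$, which may be one example or the whole training set. All layers are trained simultaneously, and there is no regularization.

\paragraph{Related and previous work.}
FA and its direct variant \citep{Nokland16} have been tested widely, with mixed results at large scale \citep{Bartunov18,Launay20}. Most rigorous results concern linear networks \citep{Lillicrap16,Baldi18,Garg22}. Our starting point is \citet{Girotti21}. They prove convergence for deep linear networks whose dynamics decouple into scalar modes, and they find that layer $\ell$ evolves as the $2^{\ell-1}$-th power of the first layer. They expect this hierarchy to be relevant for nonlinear networks, conjecture that FA removes undesirable stationary points there too, and call for a comparison with gradient descent.

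For nonlinear networks, \citet{Song21} prove convergence with one hidden layer in the kernel regime, where they show that alignment does not occur without regularization. \citet{Refinetti21}, \citet{Boopathy22} and \citet{Bordelon23} describe the dynamics in high-dimensional or wide limits. \citet{Lechner20} studies a monotone variant of FA whose updates agree in sign with the gradient. The closest work is \citet{Robertson24}. They found a conservation law for the FA flow on leaky ReLU networks and used it to prove convergence with one hidden layer. Their result assumes a readout initialized equal to the feedback and orthogonally separable or nearly orthogonal data. They leave deep networks open. To our knowledge, there was no convergence theorem for FA on deep nonlinear networks outside the kernel regime.

We use a discrete form of their conservation law. We also use the observation of \citet{Frenkel21} that in classification the label determines the signs of the error. Comparing linear growth with a square-root bound is the argument of \citet{Novikoff62}. It was adapted to gradient descent on two-layer leaky ReLU networks by \citet{Brutzkus18} and \citet{Sarussi21}.

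\paragraph{Our contributions.}
\begin{itemize}
\item We prove a perceptron convergence theorem for FA at any depth, for all initializations and step sizes (Theorem~\ref{thm:main}). For binary networks of constant width, we characterize the feedback matrices for which such convergence holds (Theorem~\ref{thm:necessary}).
\item We determine the growth rate of every layer and prove alignment throughout the network, starting from arbitrary weights (Theorem~\ref{thm:align}).
\item We prove convergence on arbitrary separated classes for wide networks with independent Gaussian feedback, with step sizes far beyond the kernel regime (Theorem~\ref{thm:wide}).
\end{itemize}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

\section{Warm-up: One hidden layer}\label{sec:warm}

We first fix the losses, which are the same at every depth. In the \emph{binary} case there are $k=2$ labels $y=\pm1$ and one output, and we put $E_y=\{y\}$. In the \emph{multiclass} case there are $k$ labels and $k$ outputs, and we put $E_y=\conv\{\one_y-\one_{y'}:y'\ne y\}$, where $\one_y$ is a coordinate vector. The output margin is $q=\min_{u\in E_y}u\cdot f$, and a \emph{mistake} is an example with $q\le0$. For both of the following losses the error has the form
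\[
e=\eps u,\qquad \eps\in[0,1],\quad u\in E_y .
\]
\begin{itemize}
\item \emph{Hinge:} $\cL=(1-q)_+$. Here $\eps=1$ if $q<1$ and $\eps=0$ otherwise. The vector $u$ attains the minimum defining $q$, with ties broken by a fixed rule.
\item \emph{Cross-entropy:} $\cL=-\log p_y$, with logistic or softmax probabilities $p$. Here $\eps=1-p_y$.
\end{itemize}
We will bound the \emph{cumulative error}
\[
S_T=\sum_{t<T}\E_t[\eps].
\]
A mistake has $\eps\ge1/2$. So with one example per step there are at most $2S_T$ mistakes before time $T$. In that setting an \emph{update} is a step with $\eps>0$, and for the hinge loss $S_T$ is the number of updates.

Here is the idea for $L=2$, with binary labels, the hinge loss, no biases and continuous time. Each hidden neuron receives $y\eps$ times a number of fixed sign. On linearly separable data it therefore drifts steadily along the separating direction, and $\|W_1\|_F\gtrsim S$. On the other hand,
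\[
\frac{d}{dt}\,\frac12\|W_1\|_F^2=\frac{d}{dt}\ip{M_1^\top}{W_2},\qquad
\frac{d}{dt}\,\frac12\|W_2\|_F^2=\E[ef]\le\frac{dS}{dt}.
\]
The first relation forces $\|W_2\|_F\gtrsim S^2$, and the second gives $\|W_2\|_F\lesssim\sqrt S$. Hence $S$ is bounded. The argument never asks for the loss to decrease.

There are three obstacles to making this general. In a deep network the gates can change the sign of the signal that a neuron receives. Finite steps add errors to both relations, and these errors grow with the product of the norms of all lower layers. Finally, most data are not linearly separable.

\section{Deep networks}\label{sec:deep}

\begin{defn}
Let $\cD_y$ be the set of vectors $D_1M_1D_2M_2\cdots D_{L-1}M_{L-1}u$, where $u\in E_y$ and the $D_\ell$ range over all diagonal matrices with entries in $\{\alpha,1\}$. The feedback is \emph{coherent} if $0\notin\conv\cD_y$ for every label $y$.
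\end{defn}

Coherence says that the signals which one label can send to the first layer lie in an open half-space. It involves neither the data nor the forward weights.

\begin{defn}
Binary examples have \emph{linear margin} $\gamma>0$ if some unit vector $\xi$ satisfies $y\,\xi\cdot\bar x\ge\gamma$ for all of them. Multiclass examples have linear margin $\gamma$ if there are vectors $\xi_1,\dots,\xi_k$ with $\sum_y|\xi_y|\le1$ such that every example $(x,y)$ satisfies $\xi_y\cdot\bar x\ge\gamma$ and $\xi_{y'}\cdot\bar x=0$ for $y'\ne y$.
\end{defn}

The binary condition is ordinary linear separability. The multiclass condition is stronger than that, but it holds for every labelling of affinely independent inputs.

\begin{thm}\label{thm:main}
Suppose that the feedback is coherent and that the examples satisfy $|\bar x|\le r$ and have linear margin $\gamma$. Then the following hold for every initialization, all step sizes $\eta_\ell>0$ and every sequence of batches.
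\begin{enumerate}
\item[(i)] For the hinge loss, $S_T\le K/\gamma^2$ for all $T$. The constant $K$ depends only on $L$, $\alpha$, $r$, the feedback, the step sizes and $\max_\ell\|W_\ell(0)\|_F$.
\item[(ii)] For the cross-entropy loss, as $T\to\infty$,
\[
S_T=O\Big((\log T)^{\frac1{2^L-1}}\Big),\qquad
\sum_{t<T}\E_t[\cL]=O\Big((\log T)^{1+\frac1{2^L-1}}\Big).
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. By (i), FA cycling through a finite training set reaches zero loss after at most $K/\gamma^2$ updates and then stops. The constant does not depend on the input dimension or the number of examples, so $x$ may be the output of any fixed feature map.

The exponent of $\gamma$ is the same at every depth, and it is optimal. Indeed, present $\lfloor\gamma^{-2}\rfloor$ orthonormal inputs and label each against the current prediction. These data have margin $\gamma$, and every step is a mistake.

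\begin{prop}\label{prop:examples}
The feedback is coherent in each of the following cases.
\begin{enumerate}
\item[(a)] The labels are binary, all feedback entries are nonnegative, and $M_1\cdots M_{L-1}\neq0$.
\item[(b)] $L=2$, and either the labels are binary and $M_1\ne0$, or each of the $k$ classes indexes the strictly largest entry of some row of $M_1$.
\item[(c)] With probability at least $1-2\sum_{\ell<L}e^{-cm_\ell}$, if each $M_\ell$ has i.i.d.\ centered Gaussian entries and $m_{\ell+1}\le c\,m_\ell$ for $1\le\ell<L$. Here $c>0$ depends only on $L$ and $\alpha$.
\end{enumerate}
\end{prop}

Coherence cannot be replaced by a weaker assumption on the feedback.

\begin{thm}\label{thm:necessary}
Consider binary labels, hidden layers of equal width, either loss and any step sizes. The following are equivalent.
\begin{enumerate}
\item[(i)] The feedback is coherent.
\item[(ii)] For every finite linearly separable training set, in any dimension, and every initialization, full-batch FA reaches weights that make no mistake on the training set.
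\end{enumerate}
\end{thm}

Both results are proved in Appendix~\ref{app:coherence}. For separable data they settle the conjecture of \citet{Girotti21} in a precise form. Coherent feedback removes every stationary point of positive loss, and at constant width incoherent feedback does not. Full rank, which suffices in their linear analysis, is not enough here. Take $L=3$ and $M_2=(1,1)^\top$, and let both rows of $M_1$ equal $(1,-1)$. Then $\cD_1$ contains $\pm(1-\alpha)(1,\alpha)$ and $\pm(1-\alpha)(\alpha,1)$, so $0$ is interior to its convex hull. All nearby feedback matrices, including those of full rank, are therefore incoherent.

Theorem~\ref{thm:main} is false for backpropagation, and not only at saddle points.

\begin{prop}\label{prop:bp}
Let $L=4$, let all widths be one, and let the training set be the single example $(x,y)=(0,1)$. For either loss and every step size, there is a nonempty open set of initializations from which gradient descent makes a mistake at every step.
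\end{prop}

For this network any nonzero feedback weights are coherent, so FA succeeds from every initialization. The difference comes from the backward pass, which in FA stays bounded however large the forward weights become.

\section{Layer growth and alignment}

With the cross-entropy loss the weights never stop moving. Their growth follows the powers $2^{\ell-1}$ found by \citet{Girotti21} for scalar linear modes, although nothing decouples here.

\begin{thm}\label{thm:align}
In the setting of Theorem~\ref{thm:main}(ii), as $T\to\infty$,
\[
\|W_\ell(T)\|_F=\Theta\Big((\log T)^{\frac{2^{\ell-1}}{2^L-1}}\Big),\qquad 1\le\ell\le L.
\]
Moreover, if $W^\circ_{\ell+1}$ denotes $W_{\ell+1}$ without its bias column, then
\[
\liminf_{T\to\infty}\frac{\ip{M_\ell^\top}{W^\circ_{\ell+1}(T)}}{\|M_\ell\|_F\,\|W^\circ_{\ell+1}(T)\|_F}>0,\qquad 1\le \ell<L.
\]
\end{thm}

The proof is in Appendix~\ref{app:main}. The second statement is alignment as defined by \citet{Song21} and \citet{Robertson24}. For fixed feedback, they obtain it for the output layer, using regularization and an aligned initialization respectively. Here it holds for every feedback matrix, even if the weights start out pointing against the feedback.

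\section{Gaussian feedback and general data}\label{sec:wide}

We now drop coherence and linear separability. Let all hidden layers have width $m$. Assume that examples with label $y$ lie in $\cX_y$, where the $\cX_y\subset\R^d$ are disjoint compact sets. This includes every finite training set without contradictory labels.

The feedback matrices have independent $\cN(0,1/m)$ entries. The initialization is independent of the feedback, and $W_1(0)$ has independent $\cN(0,1)$ entries. Each step uses one example. It may be any measurable function of the weights so far and of a random seed, provided that the seed and the initialization are jointly independent of the feedback. For a fixed $a\ge1$, the condition on the upper layers is
\begin{equation}\label{eq:scales}
\eta_\ell\ge\frac1{a\sqrt m}\ \ (2\le\ell<L),\qquad \eta_L\ge\frac1{am},\qquad
\|W_\ell(0)\|\le a\eta_\ell\sqrt m\ \ (2\le\ell\le L).
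\end{equation}
There is no upper bound on $\eta_2,\dots,\eta_L$. Put $\Lambda_T=1$ for the hinge loss and $\Lambda_T=1+\log(kT)$ for the cross-entropy loss.

\begin{thm}\label{thm:wide}
There are $K,c,m_*>0$, depending only on $L$, $\alpha$, $a$ and the sets $\cX_y$, with the following property. Let $m\ge m_*$, and suppose that
\begin{enumerate}
\item[(A)] $\eta_1\le c\sqrt m/\Lambda_m$, or
\item[(B)] $\eta_1\ge\sqrt m/a$, and the labelled sets $\cX_y$ have a positive linear margin.
\end{enumerate}
Then, outside an event of probability at most $e^{-cm}$, condition \eqref{eq:scales} implies the following.
\begin{enumerate}
\item[(i)] With the hinge loss, FA makes at most $K$ updates in the whole infinite run.
\item[(ii)] With the cross-entropy loss, $S_T\le K\Lambda_T$ for all $1\le T\le cm$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:wide}. Two choices of scales are of particular interest.

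\paragraph{Standard parametrization.} Give the upper layers $\cN(0,2/m)$ entries and use one step size $\eta$ in all layers. Case (A) covers the range $m^{-1/2}\le\eta\le c\sqrt m/\Lambda_m$, which contains any fixed $\eta$ once $m$ is large. The kernel regime requires $\eta=O(1/m)$ \citep{Yang21}, and $\eta\asymp m^{-1/2}$ is the scale at which hidden layers begin to learn features under backpropagation \citep{Haas25}. For fixed $\eta$, a single hinge update of $W_2$ exceeds the initialization in operator norm by a factor of order $\sqrt m$.

\paragraph{Maximal update parametrization.} With our normalization of $M_{L-1}$, the scaling of \citet{Yang21} is $\eta_1=\theta\sqrt m$, $\eta_\ell\asymp m^{-1/2}$ for $2\le\ell<L$, and $\eta_L\asymp1/m$, with $\cN(0,1/m^2)$ entries in $W_L(0)$. For the hinge loss, case (A) applies to arbitrary classes when $\theta$ is a small constant. Case (B) applies to both losses and every $\theta>0$, for instance with arbitrary labels on affinely independent inputs.

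\medskip
The theorem also bounds the test error. Suppose that the examples are i.i.d. The expected test error of a uniformly chosen iterate among the first $T$ equals the expected number of mistakes divided by $T$. In the ranges of (i) and (ii), it is therefore at most $2K\Lambda_T/T+e^{-cm}$, plus the probability that \eqref{eq:scales} fails.

Two further ideas enter the proof. First, we do not show that square Gaussian matrices are coherent. FA uses $M_\ell$ only by applying it to the vectors $\delta_{\ell+1}$, and on the span of the first $cm$ of these it acts as a tall Gaussian matrix. This gives coherence along the run. Second, the constant in Theorem~\ref{thm:main} involves $\|M_\ell\|_F$, which grows with $m$. We remove this dependence by showing that, once $S_T$ is large, all hidden activations lie near a subspace whose dimension does not depend on $m$ or $T$.

\section{Final discussion}

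In these networks FA converges for a reason that does not involve descent. Persistent errors make a low layer grow. The balance between consecutive layers then forces each higher layer to grow quadratically faster, with a component along its feedback matrix. The output layer can sustain this growth only if the network classifies correctly.

Several limitations remain. The proofs need $\alpha>0$ and a classification loss, and they do not cover Direct FA. The constants in Proposition~\ref{prop:examples}(c) and Theorem~\ref{thm:wide} involve iterated exponentials in the depth, so these two results are qualitative. Case (A) keeps the first layer close to its initialization, and we do not prove that FA needs fewer samples than a kernel method. Convergence on general data with an unrestricted first layer remains open.

\appendix

\section{Convergence of FA for $L$-layer networks}\label{app:main}

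\subsection{Normalization and balance identities}\label{app:norm}

Put $Q_t=\sum_{s<t}\E_s[e\cdot f]$, and let $\Lambda_T$ be as in Section~\ref{sec:wide}. We have
\begin{equation}\label{eq:Q}
Q_t\le\Lambda_TS_T+1\qquad(t\le T).
\end{equation}
For the hinge loss this follows from $e\cdot f\le\eps$. For the cross-entropy loss it follows from
\[
e\cdot f=\sum_{y'\ne y}p_{y'}\log\frac{p_y}{p_{y'}}\le\sum_{y'\ne y}p_{y'}\log\frac1{p_{y'}}\le\eps\log\frac k\eps\le\eps\log(kT)+\frac1T .
\]
The last two steps use Jensen's inequality and the bound $s\log(1/s)\le1$ at $s=\eps T$.

Homogeneity lets us remove the step sizes. Choose $\mu_0>0$, put $\mu_\ell=\eta_\ell\mu_{\ell-1}^2$, and replace
\begin{equation}\label{eq:rescale}
W_\ell\ \text{ by }\ \frac{W_\ell}{\eta_\ell\mu_{\ell-1}},\qquad
z_\ell,\ h_\ell,\ \bar h_\ell\ \text{ by }\ \frac{z_\ell}{\mu_\ell},\ \frac{h_\ell}{\mu_\ell},\ \frac{\bar h_\ell}{\mu_\ell}.
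\end{equation}
The relations $z_\ell=W_\ell\bar h_{\ell-1}$ and $h_\ell=\sigma(z_\ell)$ are preserved, as are the gates and the $\delta_\ell$. In the new variables,
\[
W_\ell(t+1)=W_\ell(t)+U_\ell(t),\quad U_\ell(t)=\E_t[\delta_\ell\bar h_{\ell-1}^\top],\qquad
\bar h_\ell=(h_\ell,\nu_\ell),\qquad f=\lambda z_L,
\]
where $\nu_\ell=1/\mu_\ell$ and $\lambda=\mu_L$. We call this a \emph{normalized run}. In statements about normalized runs we allow $L=1$, and the inputs $\bar h_0$ may be arbitrary vectors.

Let $N_\ell=[M_\ell^\top,0]$, where the zero column matches the bias. Since $D_\ell z_\ell=h_\ell$, for $\ell<L$ we have
\[
\ip{W_\ell(t)}{U_\ell(t)}=\E_t[\delta_\ell\cdot z_\ell]=\E_t[(M_\ell\delta_{\ell+1})\cdot h_\ell]=\ip{N_\ell}{U_{\ell+1}(t)}.
\]
Also $\ip{W_L(t)}{U_L(t)}=\E_t[e\cdot f]/\lambda$. Write $\Delta_\ell(t)=W_\ell(t)-W_\ell(0)$. Expanding squares and summing over time gives
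\begin{equation}\label{eq:balance}
\|W_\ell(t)\|_F^2-\|W_\ell(0)\|_F^2-\sum_{s<t}\|U_\ell(s)\|_F^2=
\begin{cases}2\ip{N_\ell}{\Delta_{\ell+1}(t)},&\ell<L,\\ 2Q_t/\lambda,&\ell=L.\end{cases}
\end{equation}
The case $\ell<L$ is the discrete form of the law of \citet{Robertson24}.

\subsection{A square-root bound for the first layer}

The next lemma assumes nothing about separability or coherence. It compares the discretization error in each layer with the actual norms of the layers below it.

\begin{lemma}\label{lem:sqrt}
Consider a normalized run. Let $\beta\ge1$ bound every $\|M_\ell\|_F$, let $w$ bound every $\|W_\ell(0)\|_F$, and let $\nu$ bound $|\bar h_0|$ and every $\nu_\ell$. Let $g$ satisfy $|\delta_\ell|\le g\eps$ for all $\ell$, and put $H=gL\nu$. Then
\[
\|W_1(T)\|_F\le\max\Big\{2w,\ \ 8\beta,\ \ 2H(8\beta)^{L-1}\sqrt{S_T},\ \ 8\beta\Big(\frac{\Lambda_TS_T+1}{\lambda}\Big)^{1/2^{L}}\Big\}.
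\]
\end{lemma}

\begin{proof}
Put $S=S_T$, $R_\ell=\max_{t\le T}\|W_\ell(t)\|_F$, $P_0=1$ and $P_\ell=R_1\cdots R_\ell$. We may assume that $R_1$ exceeds the first three terms of the maximum. We prove by induction on $\ell\le L$ that
\begin{equation}\label{eq:ind}
R_1\le\dots\le R_\ell,\qquad \frac{R_\ell}{8\beta}\ge\Big(\frac{R_1}{8\beta}\Big)^{2^{\ell-1}},\qquad
R_\ell\ge2H(8\beta)^{L-\ell}\sqrt S\,P_{\ell-1}.
\end{equation}
This holds for $\ell=1$. Assume it for $\ell$. Since $|\bar h_j|\le R_j|\bar h_{j-1}|+\nu$ and $R_j\ge1$ for $j<\ell$, we have $|\bar h_{\ell-1}|\le\ell\nu P_{\ell-1}$. Thus $\|U_\ell(s)\|_F\le HP_{\ell-1}\E_s[\eps]$. As $\E_s[\eps]\le1$,
\[
\sum_{s<T}\|U_\ell(s)\|_F^2\le H^2P_{\ell-1}^2S\le R_\ell^2/4 .
\]
Also $w^2\le R_\ell^2/4$. At a time where $R_\ell$ is attained, the left side of \eqref{eq:balance} is therefore at least $R_\ell^2/2$.

If $\ell<L$, the right side is at most $4\beta R_{\ell+1}$. Hence $R_{\ell+1}\ge R_\ell^2/(8\beta)$, which gives all three parts of \eqref{eq:ind} for $\ell+1$. If $\ell=L$, then \eqref{eq:Q} gives $R_L^2\le4(\Lambda_TS+1)/\lambda$. Consequently
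\[
\Big(\frac{R_1}{8\beta}\Big)^{2^L}\le\frac{R_L^2}{64\beta^2}\le\frac{\Lambda_TS+1}{\lambda}.\qedhere
\]
\end{proof}

\subsection{Upper bounds for all layers}

\begin{lemma}\label{lem:upper}
Consider the first $T$ steps of a normalized run in which $\|M_\ell\|$, $\|W_\ell(0)\|$, $|\bar h_0|$ and $\nu_\ell$ are all at most $b$. Put $S=\max(1,S_T)$. The following hold with constants depending only on $L$ and $b$. For every example used and all $s\le t\le T$,
\begin{equation}\label{eq:apriori}
|z_\ell|,\ |\bar h_\ell|\le CS^{2^\ell-1},\qquad
\|\Delta_\ell(t)-\Delta_\ell(s)\|_*\le C(S_t-S_s)\,S^{2^{\ell-1}-1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:asym}
\|\Delta_\ell(T)\|_F^2=O\big(S^{2^\ell-1}\big)+
\begin{cases}2\ip{N_\ell}{\Delta_{\ell+1}(T)},&\ell<L,\\ 2Q_T/\lambda,&\ell=L.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
We have $|\delta_\ell|\le C\eps$ and $|\bar h_0|\le b$. Suppose that $|\bar h_{\ell-1}|\le CS^{2^{\ell-1}-1}$. Then $\|U_\ell(t)\|_*\le C\,\E_t[\eps]\,S^{2^{\ell-1}-1}$, which gives the second bound in \eqref{eq:apriori}. Hence $\|W_\ell(t)\|\le CS^{2^{\ell-1}}$, and the first bound follows for layer $\ell$.

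For \eqref{eq:asym}, use \eqref{eq:balance} together with
\[
\|W_\ell(T)\|_F^2-\|W_\ell(0)\|_F^2=\|\Delta_\ell(T)\|_F^2+2\ip{W_\ell(0)}{\Delta_\ell(T)}.
\]
The inner product has absolute value at most $b\|\Delta_\ell(T)\|_*\le CS^{2^{\ell-1}}\le CS^{2^\ell-1}$. Finally, $\sum_{t<T}\|U_\ell(t)\|_F^2\le CS\cdot S^{2^\ell-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:mainproof}

Normalize with $\mu_0=1$. Let $v_y$ be the unit vector pointing to the point of $\conv\cD_y$ nearest to the origin. By coherence there is $\kappa>0$ such that $v_y\cdot\delta\ge\kappa$ for all $y$ and all $\delta\in\cD_y$. In the binary case $v_{-1}=-v_1$, and we put $A=v_1\xi^\top$. In the multiclass case we put $A=\sum_yv_y\xi_y^\top$. In both cases $\|A\|_F\le1$, and $\delta_1^\top A\bar x\ge\kappa\gamma\eps$ for every example. Therefore
\begin{equation}\label{eq:linear}
\|\Delta_1(T)\|_F\ge\ip{A}{\Delta_1(T)}\ge\kappa\gamma S_T .
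\end{equation}
Together with Lemma~\ref{lem:sqrt}, this gives
\begin{equation}\label{eq:master}
\gamma S_T\le C\Big(1+\sqrt{S_T}+(\Lambda_TS_T)^{1/2^L}\Big),
\end{equation}
where $C$ depends only on the quantities listed in part (i).

For the hinge loss $\Lambda_T=1$. If $S_T\ge1$, then \eqref{eq:master} gives $S_T\le9C^2/\gamma^2$. Otherwise $S_T\le r^2/\gamma^2$, because $\gamma\le r$. This proves (i).

For the cross-entropy loss, \eqref{eq:master} gives $S_T=O(\Lambda_T^{1/(2^L-1)})$. If $\eps\le1/2$, then $\cL=-\log(1-\eps)\le2\eps$. In every case $\cL\le\log k+2|f|$. Hence $\cL\le C\eps(1+|f|)$. By \eqref{eq:apriori}, $|f|\le C(1+S_T)^{2^L-1}$ before time $T$. So the cumulative loss is $O((1+S_T)^{2^L})$, which proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:align}}

For the cross-entropy loss, $\eps\ge\frac12e^{-2|f|}$. The bound on $|f|$ just used gives
\[
S_T\ge\tfrac T2\exp\big(-C(1+S_T)^{2^L-1}\big).
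\]
With Theorem~\ref{thm:main}(ii), this shows that $S_T=\Theta((\log T)^{1/(2^L-1)})$.

We claim that $\|\Delta_\ell(T)\|_F=\Theta(S_T^{2^{\ell-1}})$ for each $\ell$. The upper bounds follow from \eqref{eq:apriori}, and the lower bound for $\ell=1$ is \eqref{eq:linear}. If the claim holds for some $\ell<L$, then \eqref{eq:asym} gives $\ip{N_\ell}{\Delta_{\ell+1}(T)}\ge cS_T^{2^\ell}$ for large $T$. The claim for $\ell+1$ follows by Cauchy--Schwarz. The initialization is fixed and $S_T\to\infty$, so the same estimates hold with $W$ in place of $\Delta$. The last inequality and $\|W_{\ell+1}(T)\|_F=O(S_T^{2^\ell})$ then give alignment. Undoing \eqref{eq:rescale} only multiplies each layer by a positive constant. \qed

\section{Coherence}\label{app:coherence}

\subsection{Tall Gaussian matrices}

We use the following bound \citep{Davidson01}: if $G\in\R^{m\times n}$ has independent $\cN(0,1/m)$ entries and $n\le m$, then $\|G\|\le3$ with probability at least $1-e^{-m/2}$.

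\begin{lemma}\label{lem:cone}
For every $\kappa\in(0,1]$ there are $c,\kappa'\in(0,1)$, depending only on $\kappa$ and $\alpha$, with the following property. Let $G$ be as above, with $n\le cm$. With probability at least $1-2e^{-cm}$, we have $\|G\|\le3$, and for every $v$ with $|v|\le1$ there is $\hat v$ with $|\hat v|\le1$ such that
\[
\hat v\cdot DGu\ge\kappa'
\]
for all gate matrices $D$ and all $u$ with $|u|\le1$ and $v\cdot u\ge\kappa$.
\end{lemma}

\begin{proof}
It suffices to treat unit vectors $v$. Write the rows of $G$ as $\Gamma_j/\sqrt m$, and put
\[
\tau=\frac2{\alpha\kappa},\qquad\chi(s)=\min\{1,(s-\tau)_+\},\qquad\omega(s)=\min(s,\alpha s),\qquad
\hat v_j=\frac{\chi(\Gamma_j\cdot v)}{\sqrt m}.
\]
Both $\chi$ and $\omega$ are $1$-Lipschitz, and $|\hat v|\le1$. Since $\hat v$ has nonnegative entries, every gate matrix satisfies
\[
\hat v\cdot DGu\ge F(v,u):=\hat v\cdot\omega(Gu)=\frac1m\sum_{j=1}^m\chi(\Gamma_j\cdot v)\,\omega(\Gamma_j\cdot u).
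\]

Fix an admissible pair $(v,u)$, and let $u_\perp$ be the component of $u$ orthogonal to $v$. When $\Gamma_j\cdot v\ge\tau$, we have $\omega(\Gamma_j\cdot u)\ge2-|\Gamma_j\cdot u_\perp|$. The variable $|\Gamma_j\cdot u_\perp|$ is independent of $\Gamma_j\cdot v$ and has mean at most $1$. So $\E F(v,u)\ge\chi_0$, where $\chi_0=\E\chi(\cN(0,1))>0$. The summands are independent and bounded in absolute value by $|\Gamma_j\cdot u|$, hence sub-Gaussian with an absolute constant. Hoeffding's inequality gives
\[
\Pr\big(F(v,u)<\chi_0/2\big)\le e^{-c_0\chi_0^2m}
\]
for an absolute $c_0>0$.

When $\|G\|\le3$, the function $F$ is $9$-Lipschitz in $v$ and $3$-Lipschitz in $u$. The set of admissible pairs contains a $(\chi_0/48)$-net with at most $(C/\chi_0)^{2n}$ points. If $c$ is small enough, a union bound shows that, with the stated probability, $\|G\|\le3$ and $F\ge\chi_0/2$ on the net. Then $F\ge\chi_0/4=:\kappa'$ on all admissible pairs.
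\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

(a) Every element of $\cD_1$ is entrywise at least $\alpha^{L-1}M_1\cdots M_{L-1}$, which has a positive entry. Also $\cD_{-1}=-\cD_1$.

(b) In the binary case, a nonzero entry of $M_1$ gives a coordinate of constant nonzero sign on $\cD_y$. In the multiclass case, suppose that row $j$ has its strictly largest entry in column $y$. Then coordinate $j$ is positive on $\cD_y$.

(c) Coherence is unchanged by positive rescaling, so let the entries of $M_\ell$ have variance $1/m_\ell$. Put $g=\sqrt2\cdot3^{L-1}$. When all $\|M_\ell\|\le3$, we have $|\delta_\ell|\le g\eps$ for all gates. Let $v_{L,y}=y$ in the binary case and $v_{L,y}=\one_y$ in the multiclass case. Then $v_{L,y}\cdot\delta_L/(g\eps)=1/g=:\kappa_L$.

Suppose that $v_{\ell+1,y}\cdot\delta_{\ell+1}/(g\eps)\ge\kappa_{\ell+1}$ for all signals with label $y$. Apply Lemma~\ref{lem:cone} with $G=M_\ell$, $v=v_{\ell+1,y}$ and $u=\delta_{\ell+1}/(g\eps)$. It yields $v_{\ell,y}$ and $\kappa_\ell>0$ with $v_{\ell,y}\cdot\delta_\ell/(g\eps)\ge\kappa_\ell$. The constants $\kappa_\ell$ depend only on $L$ and $\alpha$. Take the smallest of the $L-1$ constants $c$ and a union bound over the layers. The case $\ell=1$ gives coherence. \qed

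\subsection{Proof of Theorem~\ref{thm:necessary}}

Assume (i), and let the training set have $n$ examples. By Theorem~\ref{thm:main}, $S_T/T\to0$. So some step has $\E_t[\eps]<1/(2n)$, and at that step there is no mistake.

Now suppose that (i) fails, and let $m$ be the hidden width. By Carath\'eodory's theorem there are $n\le m+1$ gate patterns $(D^i_1,\dots,D^i_{L-1})$ and numbers $\pi_i>0$ with
\[
\sum_{i=1}^n\pi_i\,D^i_1M_1\cdots D^i_{L-1}M_{L-1}=0 .
\]
Take the $2n$ inputs $x_i^\pm=(\one_i,\pm\pi_i)\in\R^{n+1}$ with labels $\pm1$. Their last coordinate separates them.

For each hidden layer $\ell$, choose affinely independent points $h^1_\ell,\dots,h^n_\ell\in\R^m$, with $h_\ell^i$ in the open orthant corresponding to $D^i_\ell$. This is possible because $n\le m+1$ and affine independence is a dense condition. Let $W_1$ ignore the separating coordinate and send both $\bar x_i^+$ and $\bar x_i^-$ to $\sigma^{-1}(h_1^i)$. For $2\le\ell<L$, affine independence lets us choose $W_\ell$ with $W_\ell\bar h^i_{\ell-1}=\sigma^{-1}(h^i_\ell)$ for all $i$. Finally let $W_L=0$.

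Then $f\equiv0$, so every example is a mistake and all examples have the same $\eps$. The inputs $x_i^+$ and $x_i^-$ have the same hidden activations, the same gates $D^i_\ell$, and opposite signals $\delta_\ell$. Their contributions to the update cancel, except in the column of $W_1$ that multiplies the separating coordinate. The update of that column is proportional to the sum displayed above, which is zero. So these weights are a fixed point of FA, and (ii) fails. \qed

\subsection{Proof of Proposition~\ref{prop:bp}}

Let $w_1$ be the bias of the first layer, and let $(w_\ell,b_\ell)$ be the weight and bias of layer $\ell\ge2$. Put $R=\min_\ell|w_\ell|$ and $\theta=\max_\ell|w_\ell|/R$. Suppose that $R$ is large and that
\[
w_1w_2w_3w_4<0,\qquad \theta<2,\qquad |b_\ell|<R\quad(\ell\ge2).
\]
Put $J=D_1D_2D_3w_1w_2w_3w_4$, so that $\alpha^3R^4\le-J\le16R^4$. With constants depending only on $\alpha$ and $\eta$,
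\[
f=J\,(1+O(1/R)),\qquad \partial f/\partial w_\ell=(J/w_\ell)(1+O(1/R)),\qquad\partial f/\partial b_\ell=O(R^2).
\]
Thus $f<0$ and $\eps\ge1/2$. One gradient step replaces $w_\ell$ by $\eta\eps(J/w_\ell)(1+O(1/R))$. All four signs flip, so the product stays negative. The new value of $R$ is at least $cR^3\ge2R$, the new $b_\ell$ are $O(R^2)$, and $\theta$ is multiplied by $1+O(1/R)$. Along the iteration the product of these factors is arbitrarily close to $1$ if the initial $R$ is large enough. So if also $\theta<3/2$ initially, the displayed conditions hold forever. They define an open set. \qed

\section{Convergence of FA for wide networks}\label{app:wide}

\subsection{A bound that does not depend on the widths}

\begin{prop}\label{prop:free}
For all $L\ge1$ and $b,\gamma>0$ there is $K$ with the following property. Consider $T$ steps of a normalized run, of any widths, that satisfies the hypotheses of Lemma~\ref{lem:upper} and has $\lambda\ge1$. If $\|\Delta_1(T)\|_F\ge\gamma S_T$, then $S_T\le K\Lambda_T$.
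\end{prop}

\begin{proof}
All constants depend only on $L$, $b$ and $\gamma$. We may assume that $S=S_T$ exceeds any such constant.

\emph{Step 1: the activations lie near a subspace of bounded dimension.} Fix $\ell<L$ and $\rho\in(0,1)$, and let $S\ge1/\rho$. Group the times $t<T$ by the value of $\lfloor S_t/(\rho S)\rfloor$. There are at most $1+1/\rho$ groups. In each group choose a time $s$, and truncate $\Delta_\ell(s)$ to its $\lceil1/\rho\rceil$ largest singular values. In operator norm the truncation error is at most $\rho\|\Delta_\ell(s)\|_*$. Also $\|W_\ell(0)\|\le b\rho S$. So by \eqref{eq:apriori}, every $W_\ell(t)$ in the group is within $C\rho S^{2^{\ell-1}}$ of the truncated matrix in operator norm.

Let $Z$ be the sum of the ranges of the truncated matrices. Then $\dim Z\le(1+1/\rho)^2$. Each vector $z_\ell/S^{2^\ell-1}$ that occurs before time $T$ has norm at most $C$ and lies within $C\rho$ of $Z$. Take a $\rho$-net of the ball of radius $C$ in $Z$, and let $V$ be the span of the images of its points under $\sigma$. Then $\dim V\le n_\rho$, where $n_\rho$ depends only on $\rho$, $L$ and $b$. Since $\sigma$ is positively homogeneous and $1$-Lipschitz, every $h_\ell$ that occurs before time $T$ satisfies
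\[
\operatorname{dist}(h_\ell,V)\le C\rho S^{2^\ell-1},
\]
with $C$ independent of $\rho$.

\emph{Step 2: growth passes to the next layer.} Let $\Pi$ be the orthogonal projection onto $V$. Splitting $h_\ell=\Pi h_\ell+(I-\Pi)h_\ell$ gives
\begin{align*}
\ip{N_\ell}{\Delta_{\ell+1}(T)}
&=\ip{[M_\ell^\top\Pi,0]}{\Delta_{\ell+1}(T)}+\sum_{t<T}\E_t\big[(M_\ell\delta_{\ell+1})\cdot(I-\Pi)h_\ell\big]\\
&\le b\sqrt{n_\rho}\,\|\Delta_{\ell+1}(T)\|_F+C\rho S^{2^\ell}.
\end{align*}
Suppose that $\|\Delta_\ell(T)\|_F\ge\gamma_\ell S^{2^{\ell-1}}$, as is the case for $\ell=1$ with $\gamma_1=\gamma$. For large $S$, \eqref{eq:asym} shows that the left side above is at least $\gamma_\ell^2S^{2^\ell}/4$. Choose $\rho$ with $C\rho\le\gamma_\ell^2/8$. Then
\[
\|\Delta_{\ell+1}(T)\|_F\ge\gamma_{\ell+1}S^{2^\ell},\qquad \gamma_{\ell+1}=\frac{\gamma_\ell^2}{8b\sqrt{n_\rho}} .
\]

\emph{Step 3: the output layer.} By induction $\|\Delta_L(T)\|_F\ge\gamma_LS^{2^{L-1}}$. For large $S$, \eqref{eq:asym}, \eqref{eq:Q} and $\lambda\ge1$ give
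\[
\gamma_L^2S^{2^L}/2\le2(\Lambda_TS+1)\le4\Lambda_TS.
\]
Since $2^L\ge2$, we obtain $S\le8\Lambda_T/\gamma_L^2$.
\end{proof}

\subsection{Coherence along the run}

From now on we work in the setting of Section~\ref{sec:wide}. We put $\cX=\bigcup_y\cX_y$, $r=\max_{x\in\cX}|\bar x|$ and $g=\sqrt2\cdot3^{L-1}$. We call an event \emph{likely} if, for all large $m$, its complement has probability at most $e^{-c'm}$, where $c'>0$ and the threshold on $m$ depend only on the quantities in Theorem~\ref{thm:wide}. It is likely that $\|W_1(0)\|\le3\sqrt m$ and that all $\|M_\ell\|\le3$. In that case $|\delta_\ell|\le g\eps$.

\begin{lemma}\label{lem:run}
There are $c_1,\kappa>0$, depending only on $L$ and $\alpha$, such that the following is likely. There are vectors $v_{\ell,y}$ of norm at most $1$ for which each of the first $n=\lfloor c_1m\rfloor$ updates satisfies
\[
v_{\ell,y}\cdot\delta_\ell\ge\kappa\eps\qquad(1\le\ell\le L),
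\]
where $y$ is the label of that update. In the binary case we can take $v_{\ell,-1}=-v_{\ell,1}$.
\end{lemma}

\begin{proof}
We use Gaussian conditioning, as in \citet{Bolthausen14}. Fix $\ell\le L-2$, and condition on the initialization, the seed and all feedback matrices except $M_\ell$. The run depends on $M_\ell$ only through the products $M_\ell\delta_{\ell+1}$. Build orthonormal vectors $o_1,\dots,o_n$ by applying Gram--Schmidt to the successive vectors $\delta_{\ell+1}$, skipping those already in the span. If the run never supplies another direction, complete the list by a fixed measurable rule.

Each $o_i$ is then a measurable function of $M_\ell o_1,\dots,M_\ell o_{i-1}$, and it is orthogonal to $o_1,\dots,o_{i-1}$. By induction, given those products, the restriction of $M_\ell$ to the orthogonal complement of $o_1,\dots,o_{i-1}$ still has its original Gaussian law. So $M_\ell o_i$ is conditionally $\cN(0,I/m)$. Hence, with $O_\ell=[o_1,\dots,o_n]$, the $m\times n$ matrix $G_\ell=M_\ell O_\ell$ has independent $\cN(0,1/m)$ entries. For $\ell=L-1$ take $O_\ell=I$ and $G_\ell=M_\ell$, which has at most $k\le n$ columns for large $m$.

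For each of the first $n$ updates, $\delta_{\ell+1}$ lies in the range of $O_\ell$. Therefore
\[
\delta_\ell=D_\ell G_\ell O_\ell^\top\delta_{\ell+1},\qquad
(O_\ell^\top v)\cdot(O_\ell^\top\delta_{\ell+1})=v\cdot\delta_{\ell+1}\quad\text{for every }v.
\]
Now repeat the downward induction of Appendix~\ref{app:examples}(c), with the same constants $\kappa_\ell$. At layer $\ell$, apply Lemma~\ref{lem:cone} with $G=G_\ell$, $v=O_\ell^\top v_{\ell+1,y}$ and $u=O_\ell^\top\delta_{\ell+1}/(g\eps)$. That lemma holds simultaneously for all $v$, $u$ and $D$, so these may depend on $G_\ell$. The union bound over layers needs no independence between the $G_\ell$. Take $\kappa=g\min_\ell\kappa_\ell$. In the binary case, run the induction once, on the vectors $y\delta_\ell$.
\end{proof}

\subsection{The initial features}

\begin{lemma}\label{lem:features}
For every fixed $\theta>0$ there is $B$, independent of $m$, such that the following is likely. For each label $y$ there is $\xi_y\in\R^m$ with $|\xi_y|\le B$ and
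\[
\Big|\frac{\xi_y\cdot\sigma(W_1(0)\bar x)}{\sqrt m}-\mathbb I\{x\in\cX_y\}\Big|\le\theta\qquad(x\in\cX).
\]
\end{lemma}

\begin{proof}
For a continuous nonpolynomial $\sigma$, the functions $x\mapsto\sigma(w\cdot\bar x)$ span a dense subspace of $C(\cX)$ \citep{Leshno93}. The indicator of $\cX_y$ is continuous on $\cX$. So it is uniformly within $\theta/2$ of a finite sum $\sum_i\beta_i\sigma(w_i\cdot\bar x)$. Choose $\rho>0$ with $\rho r\sum_i|\beta_i|\le\theta/2$.

Let $\pi_i>0$ be the standard Gaussian measure of the ball of radius $\rho$ around $w_i$. Let $J_i$ be the set of indices of the rows of $W_1(0)$ that lie in this ball. By the Chernoff bound, it is likely that $|J_i|\ge\pi_im/2$ for all $i$. The vector
\[
\xi_y=\sqrt m\,\sum_i\frac{\beta_i}{|J_i|}\sum_{j\in J_i}\one_j
\]
then gives the required approximation, and $|\xi_y|\le\sum_i|\beta_i|\sqrt{2/\pi_i}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wide}}

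Take $\theta=\kappa/(4kg)$ in Lemma~\ref{lem:features}. Work on the intersection of the likely events above, and assume \eqref{eq:scales}.

\paragraph{The upper layers.} In both cases we will normalize so that $\mu_1\ge a\sqrt m$. By \eqref{eq:scales} and induction, $\mu_\ell=\eta_\ell\mu_{\ell-1}^2\ge\mu_{\ell-1}\ge a\sqrt m$ for $2\le\ell<L$. Hence $\nu_\ell\le1$ for $1\le\ell<L$, and $\lambda=\eta_L\mu_{L-1}^2\ge1$. For $\ell\ge2$, the normalized initial weights have operator norm at most $a\sqrt m/\mu_{\ell-1}\le1$.

\paragraph{Case (B).} Normalize with $\mu_0=ar\ge a$. Then $\mu_1=\eta_1\mu_0^2\ge a\sqrt m$. The normalized inputs have norm at most $1$, and the normalized $W_1(0)$ has operator norm at most $3$. Suppose that there are at most $n$ updates before time $T$. Build $A$ as in Appendix~\ref{app:mainproof}, using the vectors $v_{1,y}$ of Lemma~\ref{lem:run}. The argument for \eqref{eq:linear} gives $\|\Delta_1(T)\|_F\ge\kappa\gamma S_T/\mu_0$, where $\gamma$ is the linear margin. Proposition~\ref{prop:free} yields $S_T\le K\Lambda_T$.

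\paragraph{Case (A).} Leave the first layer unnormalized. Regard layers $2,\dots,L$ as a normalized run of depth $L-1$ with inputs $\bar h_1/\mu_1$, where $\mu_1=a\sqrt m$. Put $\zeta=\min\{1,\theta/(Br)\}$. Suppose that there are at most $n$ updates before time $T$, and that
\begin{equation}\label{eq:close}
\|W_1(t)-W_1(0)\|\le\zeta\sqrt m\qquad(t<T).
\end{equation}
Then the inputs of the normalized run have norm at most $4r+1$. The approximation in Lemma~\ref{lem:features} also holds with $W_1(t)$ in place of $W_1(0)$, with error at most $2\theta$. Put $A=\sum_yv_{2,y}(\xi_y,0)^\top$, so that $\|A\|_F\le kB$. An update with label $y$ satisfies
\[
\frac{\delta_2^\top A\bar h_1}{\sqrt m}=\sum_{y'}(v_{2,y'}\cdot\delta_2)\,\frac{\xi_{y'}\cdot h_1}{\sqrt m}
\ge v_{2,y}\cdot\delta_2-2\theta kg\eps\ge\frac{\kappa\eps}2 .
\]
So the lowest layer of the normalized run has moved by at least $\kappa S_T/(2akB)$ in Frobenius norm. Proposition~\ref{prop:free} again yields $S_T\le K\Lambda_T$. The constant $K$ does not depend on the constant $c$ in (A).

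\paragraph{Closing the induction.} Choose $c\le\min\{1,c_1,\zeta/(grK)\}$ small enough, and $m_*$ large enough, that for $m\ge m_*$ the total failure probability is at most $e^{-cm}$ and $n\ge K+1$. We prove $S_T\le K\Lambda_T$ by induction on $T\ge1$, with $T\le cm$ for the cross-entropy loss. Note that $S_0=0$.

Assume the bound at all earlier times. For the hinge loss, the number of updates before time $T$ is at most $S_{T-1}+1\le K+1\le n$. For the cross-entropy loss it is $T\le n$. In case (A) we also have, for $t<T$,
\[
\|W_1(t)-W_1(0)\|\le\eta_1grS_t\le\frac{c\sqrt m}{\Lambda_m}\,grK\Lambda_m\le\zeta\sqrt m,
\]
which is \eqref{eq:close}. The assumptions made in the two cases therefore hold at time $T$, and $S_T\le K\Lambda_T$ follows. This proves (i) and (ii). \qed

\end{document}
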